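\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{How Many Frequencies Does Nonsmooth Extremum Seeking Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a smooth objective, extremum seeking (ES) works in every dimension with a periodic perturbation. On a Lipschitz objective of $n$ variables, it is known to work with $n$ rationally independent frequencies. We determine how many frequencies are needed and what it costs to use fewer. For gradient estimators of finite gain, linear or nonlinear, $n-1$ frequencies are necessary and sufficient. With $r\le n-2$ frequencies and bounded gain, the least bandwidth that handles all objectives of condition number $\chi$ is of exact order $\chi^{n-1-r}$. For convex objectives it is of exact order $\chi^{(n-1-r)/2}$. Below this bandwidth, one fixed objective traps an open set of initial conditions far from its minimizer, at every sufficiently small amplitude. We also show that, for analytic perturbations satisfying a local condition, the threshold $n-1$ survives unlimited gain and exact measurements. This includes every analytic periodic perturbation in three or more dimensions. As an application, we find the word length needed to implement the frequencies digitally, up to an additive constant.
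\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A multivariable extremum seeking (ES) law
\[
\dot{\hat x}=-kJ\bigl(\hat x+S(t)\bigr)M(t),\qquad \hat x\in\R^n,
\]
learns about the objective $J$ only along the path of the perturbation $S$. If $J$ is smooth, a small closed curve that spans $\R^n$ is enough to recover the gradient, and $S$ is usually taken to be periodic. If $J$ has kinks, it does not become affine as the amplitude shrinks, and this reasoning breaks down.

Williams \cite{williams} recently treated all locally Lipschitz objectives by driving $S$ with $n$ rationally independent frequencies and matching $M$ to it. The averaged dynamics are then the gradient flow of a smoothed objective. That paper regards periodicity as the obstacle to such a result. It also points out that digital hardware makes every perturbation periodic, and it expects a long period to be an adequate substitute \cite[Remark~2]{williams}. Two questions remain. Are independent frequencies really needed, or could better processing of the measurements replace them? And how long must the period be?

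We answer both. Let $\chi$ be the ratio of the Lipschitz constant of $J$ to its smallest slope along rays leaving the minimizer. For a perturbation with $r\le n-1$ independent frequencies and an estimator of bounded gain, the least bandwidth that suffices is of order
\begin{equation}
\begin{cases}
\chi^{\,n-1-r}&\text{for Lipschitz objectives},\\
\chi^{\,(n-1-r)/2}&\text{for convex objectives}.
\end{cases}
\label{eq:law}
\end{equation}
For a periodic sum of sinusoids, bandwidth may be read as the ratio of the highest frequency to the fundamental. Thus one design with $n-1$ frequencies serves all condition numbers, and each frequency below that number costs a factor $\chi$, or $\sqrt\chi$ under convexity.

\subsection{Literature}

The stability theory of ES for smooth objectives covers local and semiglobal convergence \cite{krstic,tan06}, Newton-based schemes \cite{ghaffari}, and Lie-bracket schemes \cite{durr}. The effect of the perturbation shape on performance is studied in \cite{tan08}. For nonsmooth objectives, \cite{suttner23} uses random directions, \cite{abdelfattah} develops a nonsmooth second-order averaging theory, and \cite{williams} uses independent frequencies.

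Probing on a sphere yields the gradient of the ball-averaged objective, by the divergence theorem \cite{flaxman}. In the plane, a periodic circular motion does this exactly \cite{suttner24}. In higher dimensions, \cite{suttner26} uses periodic motions on the sphere and recovers that gradient in a limit. Our upper bound uses their idea; what we add is the rate, its doubling under convexity, and its optimality. These works and \cite{williams} are the closest to ours. They give sufficient conditions, and we know of no published lower bound on the number of frequencies or on the bandwidth for nonsmooth objectives.

Query lower bounds for derivative-free optimization address a different resource. Deterministic nonsmooth nonconvex optimization has exponential cost \cite{kornowski}, but the convex problem has polynomial cost when queries may be placed freely \cite{kerger}. Our bounds come from reusing one probing pattern, and they apply to convex objectives too. A related fact is that four directional derivatives determine a subgradient in the plane \cite{khan}.

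Lemma~\ref{lem:mask} is a quantitative form of a principle from embedding theory. A typical projection is injective on a set when the target has more than twice its dimension \cite{sauer}. It is injective almost everywhere as soon as the target has larger dimension \cite{baranski}.

\subsection{Contributions}
\begin{enumerate}
\item We prove the lower bounds in \eqref{eq:law}, with explicit constants, for all Lipschitz perturbations and all linear or nonlinear estimators of bounded gain. The failure is a trapping region, produced by one objective at all small amplitudes, without measurement noise.
\item We show that linear designs attain \eqref{eq:law} for every $r$.
\item We remove the gain bound. For a broad class of analytic perturbations with $r\le n-2$, no locally Lipschitz rule for turning the measured waveform into a velocity works for all condition numbers.
\end{enumerate}

\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, and $[t]_+=\max\{t,0\}$. The torus is $\T^r=(\R/2\pi\mathbb Z)^r$. The mean of a function $y$ on $\T^r$ is $\langle y\rangle$, and $\|y\|_{\rm rms}=\langle y^2\rangle^{1/2}$. Given a unit vector $e$, $P=I-ee^\top$ is the projection onto $e^\perp$. Gradients and directional derivatives $\partial_v$ of Lipschitz functions are understood almost everywhere. Constants $C_n$ depend only on $n$ and may change between occurrences.

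%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Motivating Discussion}

Take the perturbation $u(\theta)=(\sin\theta,\sin2\theta,\sin3\theta)$. The function
\[
\xi_3-f(\xi_1),\qquad f(\xi_1)=3\xi_1-4\xi_1^3,
\]
has slope one in the third coordinate, yet it vanishes along $u$. Adding a multiple of it to an objective changes the slope in that coordinate and leaves the measurements unchanged. We call $f$ a \emph{mask} for this direction.

This mask comes from a resonance, which a designer would avoid. Approximate masks cannot be avoided, for the following heuristic reason. Project a curve of length $B$ along a typical direction $e$. The $\rho$-neighborhood of its image in $e^\perp$ has volume at most about $B\rho^{n-2}$. When this number is small, the neighborhood rarely overlaps itself. Along most of the curve, the height $e^\top u$ is then nearly a function $f(Pu)$, with slope about $1/\rho$ and curvature about $1/\rho^2$.

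Hiding a unit slope therefore costs a Lipschitz constant of order $1/\rho$. Doing so with a convex function costs $1/\rho^2$, because a quadratic must absorb the curvature of $f$. Setting $B\rho^{n-2}\approx1$ suggests \eqref{eq:law} for $r=1$. To prove it, we must also hold the estimate where the mask works, and do so at all small amplitudes with a single objective.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

Let $u,m:\T^r\to\R^n$ be continuous, let $\hat\omega\in\R^r$ have rationally independent entries, and let $J$ be Lipschitz. Consider
\begin{equation}
\dot{\hat x}=-\frac ka\,J\bigl(\hat x+au(\omega\hat\omega t)\bigr)\,m(\omega\hat\omega t).
\label{eq:es}
\end{equation}
In slow time $s=kt$, its averaged system is
\begin{equation}
\frac{\dd z}{\dd s}=-\frac1a\bigl\langle J(z+au)\,m\bigr\rangle .
\label{eq:avg-linear}
\end{equation}
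Fix $a$ and $J$. As $k/\omega\to0$, solutions of \eqref{eq:es} converge to those of \eqref{eq:avg-linear} on bounded slow-time intervals, uniformly in the initial time and on compact sets of initial states. See \cite[Theorem~2 and Corollary~1]{williams}, which rest on \cite[Theorem~4.3.6]{sanders}.

\begin{proposition}[Persistence]
\label{prop:persist}
Suppose that the flow of \eqref{eq:avg-linear} maps a compact set $K$ into its interior at all positive times, and maps a compact set $K_0$ into the interior of $K$ at time $T$. Let $V$ be a neighborhood of $K$. For all sufficiently small $k/\omega$, solutions of \eqref{eq:es} starting in $K$ remain in $V$, and those starting in $K_0$ lie in $V$ whenever $k(t-t_0)\ge T$.
\end{proposition}

\begin{proof}
For small $k/\omega$, a solution starting in $K$ at any time stays in $V$ for one unit of slow time and is then back in $K$. Iterate. A solution starting in $K_0$ is in $K$ after slow time $T$.
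\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extremum Seeking Designs and Objectives}

\begin{definition}[Perturbation]
A \emph{perturbation with $r$ frequencies} is a Lipschitz map $u:\T^r\to\R^n$ with $\|u\|\le1$. Its \emph{bandwidth} is $B=B_1\cdots B_r$, where $B_j$ is the larger of $1$ and the Lipschitz constant of $u$ in $\theta_j$.
\end{definition}

Periodic perturbations have $r=1$, however many harmonics they contain. If $u$ is a trigonometric polynomial of degree $d_j\ge1$ in $\theta_j$, Bernstein's inequality gives $B\le d_1\cdots d_r$.

At the estimate $z$, the available data are the waveform $\theta\mapsto J(z+au(\theta))/a$. We allow it to be processed nonlinearly.

\begin{definition}[Estimator]
\label{def:estimator}
An \emph{estimator of gain $G$} is a map $\Phi:C(\T^r)\to\R^n$ such that $\Phi(0)=0$ and
\begin{align}
\Phi(y+c+p^\top u)&=\Phi(y)+p,\label{eq:equiv}\\
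\|\Phi(y)-\Phi(\tilde y)\|&\le G\|y-\tilde y\|_{\rm rms}\label{eq:gain}
\end{align}
for all $y,\tilde y\in C(\T^r)$, $c\in\R$, and $p\in\R^n$.
\end{definition}

Condition \eqref{eq:equiv} says that tilting the objective shifts the gradient estimate by the tilt. Condition \eqref{eq:gain} bounds the sensitivity to measurement error. Together they force $G\ge1$. We call $(u,\Phi)$ a \emph{design}. Its averaged dynamics are
\begin{equation}
\frac{\dd z}{\dd s}=-\Phi\Bigl(\frac1aJ(z+au)\Bigr).
\label{eq:avg}
\end{equation}
A design is \emph{linear} if $\Phi(y)=\langle ym\rangle$ for a continuous $m$ with $\langle m\rangle=0$ and $\langle mu^\top\rangle=I$. Then \eqref{eq:avg} is \eqref{eq:avg-linear}, and one may take $G=\max\|m\|$.

\begin{definition}[Objectives]
For $\chi\ge1$, the class $\J_1(\chi)$ consists of the $\chi$-Lipschitz functions $J:\R^n\to\R$ for which some point $x^*$ satisfies
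\begin{equation}
(x-x^*)^\top\nabla J(x)\ge\|x-x^*\|\quad\text{almost everywhere}.
\label{eq:outward}
\end{equation}
The class $\J_2(\chi)$ consists of the convex members of $\J_1(\chi)$.
\end{definition}

These objectives increase with slope at least one along every ray from $x^*$, so they have no other local minimum. For convex $J$, \eqref{eq:outward} is equivalent to $J(x)-J(x^*)\ge\|x-x^*\|$. We call $\chi$ the \emph{condition number} and index the two classes by $\alpha\in\{1,2\}$.

A design \emph{minimizes} $J$ if, for every $\nu>0$, there is an $a\in(0,\nu)$ for which all solutions of \eqref{eq:avg} satisfy $\limsup_{s\to\infty}\|z(s)-x^*\|\le\nu$. The amplitude may depend on $J$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Averaging Analysis}

We first construct a mask, then turn it into a trap, and then place the trap inside an admissible objective. The last subsection constructs designs that cannot be trapped.

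\subsection{Masking a Direction}

\begin{lemma}[Mask]
\label{lem:mask}
Let $u$ have $r$ frequencies and bandwidth $B$, and let $\rho,\eta\in(0,1]$ satisfy
\begin{equation}
B\Bigl(\frac{5r}{\rho}\Bigr)^{r}\Bigl(\frac{5\rho}{\eta}\Bigr)^{n-1}\le\eta^2 .
\label{eq:sparse}
\end{equation}
There is a line through the origin such that, for each of its two unit vectors $e$, some smooth $f:e^\perp\to[-1,1]$ has the following properties.
\begin{enumerate}
\item $\|\nabla f\|\le4/\rho$, and $f(w)=1$ for $\|w\|\ge2$.
\item The function $2\|w\|^2/\rho^2-f(w)$ is convex.
\item For all $p\in e^\perp$ with $\|p\|\le\rho/2$,
\begin{equation}
\|f(p+Pu)-e^\top u\|_{\rm rms}\le\sqrt5\,\eta .
\label{eq:mask}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{eq:sparse} implies $\rho\le\eta/5$. Let $U=u(\T^r)$. Sample the $j$th phase at $\lceil\pi rB_j/\rho\rceil$ equally spaced points. This gives a net of at most $B(5r/\rho)^r$ points, with every point of $U$ within $\rho$ of the net.

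Call $x\in U$ \emph{bad} for $e$ if some $x'\in U$ satisfies
\[
\|x-x'\|\ge\eta,\qquad\|P(x-x')\|\le3\rho,
\]
and \emph{good} otherwise. If $x$ is bad, a net point $x''$ satisfies $\|x-x''\|\ge4\eta/5$ and $\|P(x-x'')\|\le4\rho$.

Let $e$ be uniformly distributed on the sphere. For a fixed unit vector $v$, the density of $\|Pv\|$ on $[0,1]$ is proportional to $t^{n-2}/\sqrt{1-t^2}$. Its ratio to $t^{n-2}$ is increasing, so $\|Pv\|\le t$ has probability at most $t^{n-1}$. By a union bound and \eqref{eq:sparse}, each $x$ is bad with probability at most $\eta^2$. Fubini's theorem gives an $e$ for which $u(\theta)$ is bad on at most a fraction $\eta^2$ of the torus. The bad set is the same for $-e$.

For either sign, define
\[
f_0(w)=\inf_{x\text{ good}}\min\Bigl\{1,\;e^\top x+\frac2{\rho^2}\bigl[\|w-Px\|-\rho\bigr]_+^2\Bigr\}.
\]
Each function under the infimum takes values in $[-1,1]$, equals $1$ when $\|w-Px\|\ge2\rho$, and is $(4/\rho)$-Lipschitz. For any nonempty set $C$, the function $\|w\|^2-\operatorname{dist}(w,C)^2$ is convex. Hence $2\|w\|^2/\rho^2-f_0(w)$ is a supremum of convex functions.

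Let $x$ be good and $\|w-Px\|\le\rho$. Then $f_0(w)\le e^\top x$. A competitor $x'$ with $\|w-Px'\|\ge2\rho$ contributes the value $1$. Any other competitor has $\|P(x-x')\|\le3\rho$, so $\|x-x'\|<\eta$. Therefore
\[
e^\top x-\eta\le f_0(w)\le e^\top x .
\]

Let $f$ be the convolution of $f_0$ with a smooth probability density supported in the ball of radius $\rho/2$. Properties 1 and 2 follow. The error in \eqref{eq:mask} is at most $\eta$ at good points and at most $2$ at bad points, so its mean square is at most $5\eta^2$.
\end{proof}

\subsection{A Trap at Every Amplitude}

We use a positively homogeneous function, so that a change of amplitude only rescales the dynamics. Its cross sections are dilates of one masked bowl. At the cross section where the mask fits the perturbation, the estimate is pushed uphill.

\begin{lemma}[Trap]
\label{lem:trap}
Let $(u,\Phi)$ have gain $G$, and suppose that \eqref{eq:sparse} holds with $\eta=1/(18G)$ and some $\rho\in(0,1]$. Let $\alpha\in\{1,2\}$. There are a unit vector $e$, a function $h:\R^n\to\R$, and a compact set $K$ with nonempty interior such that:
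\begin{enumerate}
\item $h$ is positively homogeneous of degree one and $(112G^2/\rho^\alpha)$-Lipschitz, with $\partial_eh\ge2$;
\item $h$ is convex if $\alpha=2$;
\item the flow of $\xi'=-\Phi(h(\xi+u))$ maps $K$ into its interior at all positive times.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the function.} Take the line from Lemma~\ref{lem:mask} and set
\[
\Lambda=\frac{16G}{\rho^\alpha},\qquad b=\Phi\Bigl(\frac\Lambda2\|Pu\|^2\Bigr).
\]
Then $\|b\|\le G\Lambda/2$. Since $b$ does not depend on the sign of $e$, we may choose that sign so that $e^\top b\le0$. Let $f$ be the corresponding mask, and put $c=3-e^\top b\ge3$.

Let $H(t)=t^2/2$ for $0\le t\le4G$, and $H(t)=4Gt-8G^2$ for $t\ge4G$. On $e^\perp$ define
\[
q(w)=\Lambda H(\|w\|)-4f(w)-b^\top w .
\]
For a large $R$, to be fixed last, write $\xi=w+R\lambda e$ with $w\in e^\perp$. Put
\begin{equation}
h(\xi)=\lambda q(w/\lambda)+c\,e^\top\xi,\qquad\lambda>0.
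\label{eq:h}
\end{equation}
When $0<\lambda<\|w\|/(4G)$, this equals
\begin{equation}
4G\Lambda\|w\|-(8G^2\Lambda+4)\lambda-b^\top w+c\,e^\top\xi .
\label{eq:h-outer}
\end{equation}
We use \eqref{eq:h-outer} to define $h$ for $\lambda\le0$. The resulting function is continuous and positively homogeneous.

Write $p=w/\lambda$. The derivative of $\lambda q(w/\lambda)$ in $\lambda$ is $q(p)-p^\top\nabla q(p)$, which is bounded on $e^\perp$. Hence $\partial_eh=c+O(1/R)$. For large $R$ this lies in $[2,c+1]$, and
\[
\|\nabla h\|\le4G\Lambda+\frac{16}{\rho}+\|b\|+c+1\le7G\Lambda=\frac{112G^2}{\rho^\alpha}.
\]

Suppose $\alpha=2$. Then $q$ is convex on $\|w\|<4G$ by property 2 of the mask. It is locally convex on $\|w\|>2$, where $f$ is constant. So $q$ is convex, and so is its perspective \eqref{eq:h} on $\lambda>0$. Formula \eqref{eq:h-outer} is also convex. Thus $h$ is locally convex away from the origin. It is therefore convex on every line missing the origin, and on all lines by continuity.

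\emph{Step 2: the estimate.} Define
\[
\delta(\lambda)=\frac\rho2+2G\Bigl(1-\frac1\lambda\Bigr),
\]
and, for a number $\lambda_1>1$ chosen below,
\[
K=\{\xi:\ 1\le\lambda\le\lambda_1,\ \|p\|\le\delta(\lambda)\}.
\]
On $K$ we have $\|p+Pu/\lambda\|\le4G$, so $H$ is quadratic at these points. Adding $u$ to $\xi$ changes $\lambda$ by at most $1/R$. Up to an additive constant and a uniform error $O(1/R)$, the waveform $h(\xi+u)$ therefore equals
\[
(\Lambda p-Pb+ce)^\top u+y_{p,\lambda},
\]
where
\[
y_{p,\lambda}=\frac{\Lambda}{2\lambda}\|Pu\|^2-4\lambda\bigl[f(p+Pu/\lambda)-f(p)\bigr].
\]
By \eqref{eq:equiv} and \eqref{eq:gain}, the estimate $E=\Phi(h(\xi+u))$ satisfies
\begin{equation}
E=\Lambda p-Pb+ce+\Phi(y_{p,\lambda})+O(1/R).
\label{eq:E}
\end{equation}
In the coordinates $(p,\lambda)$, the dynamics $\xi'=-E$ on $K$ are
\begin{equation}
\lambda'=-\frac{e^\top E}{R},\qquad p'=-\frac{PE}{\lambda}+O(1/R).
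\label{eq:plambda}
\end{equation}

\emph{Step 3: the three faces of $K$.} As $\lambda\to\infty$, the waveform $y_{p,\lambda}$ converges to $-4\nabla f(p)^\top u$, uniformly in $\theta$ and in bounded $p$. Since $\nabla f(p)\in e^\perp$, we get $e^\top\Phi(y_{p,\lambda})\to0$. Fix $\lambda_1$, independently of $R$, so that this quantity is at least $-1$ on the face $\lambda=\lambda_1$. There $e^\top E\ge2-O(1/R)$, so $\lambda'<0$ for large $R$.

On the face $\lambda=1$ we have $\|p\|\le\rho/2$, and \eqref{eq:mask} gives
\[
\|\Phi(y_{p,1})-(b-4e)\|\le4\sqrt5\,G\eta<\tfrac12 .
\]
Since $c+e^\top b=3$, it follows that $e^\top E\le-\frac12+O(1/R)$. So $\lambda'>0$ there for large $R$.

For the lateral face, use \eqref{eq:equiv} and \eqref{eq:gain} with the two bounds $|f|\le1$ and $\|\nabla f\|\le4/\rho$:
\[
\|\Phi(y_{p,\lambda})-b\|\le\frac{G\Lambda}2\Bigl(1-\frac1\lambda\Bigr)+4G\min\Bigl\{\lambda,\frac4\rho\Bigr\}.
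\]
For $\lambda\ge1$ we have $\min\{\lambda,4/\rho\}\le1+(4/\rho)(1-1/\lambda)$. Since $\Lambda\ge16G/\rho$ and $G\ge1$, we obtain
\[
\|\Phi(y_{p,\lambda})-b\|\le\Lambda\bigl(\delta(\lambda)-\rho/4\bigr).
\]
When $\|p\|=\delta(\lambda)$, equations \eqref{eq:E} and \eqref{eq:plambda} now give
\[
\bigl(\|p\|-\delta(\lambda)\bigr)'\le-\frac{\Lambda\rho}{4\lambda_1}+O(1/R).
\]
For large $R$, the vector field thus points strictly inward across all three faces.
\end{proof}

\subsection{Completing the Objective}

A function that increases in a direction $v$ can be completed to an objective whose minimizer lies one unit downhill. The proof is in Appendix~\ref{app:extend}.

\begin{lemma}[Completion]
\label{lem:extend}
Let $\chi\ge3$, let $v$ be a unit vector, and let $h:\R^n\to\R$ be $\chi$-Lipschitz with $\partial_vh\ge2$ on $\|x\|<1/(2\chi)$. There is a $J\in\J_1(\chi)$ with $x^*=0$ such that
\[
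J(v+x)=h(x)\qquad\text{for }\|x\|\le1/(4\chi^2).
\]
If $h$ is convex and $\partial_vh\ge2$ on $\R^n$, one may take $J\in\J_2(\chi)$.
\end{lemma}

\subsection{Spherical Perturbations}

Put $d=n-1$, and define $\bar u:\T^d\to\R^n$ by
\[
\bar u_i=\cos\theta_i\prod_{j<i}\sin\theta_j\quad(i\le d),\qquad
\bar u_n=\prod_{j\le d}\sin\theta_j .
\]
Let $W$ be the multiple of $\prod_{j<d}|\sin\theta_j|^{d-j}$ with mean one, and let $\bar m=nW\bar u$. These are spherical coordinates, and $W$ is their normalized area element. For Lipschitz $g$, the divergence theorem gives
\begin{equation}
\langle g(\bar u)\bar m\rangle=\overline{\nabla g},
\label{eq:div}
\end{equation}
where $\overline{\nabla g}$ is the mean of $\nabla g$ over the unit ball.

To use only $r\le d$ frequencies, fix an integer $N\ge2$ and lock the remaining phases by
\begin{equation}
\theta_{r+i}=N^i\theta_r,\qquad i=1,\dots,d-r.
\label{eq:lock}
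\end{equation}
Denote the resulting signals on $\T^r$ by $u_N$ and $m_N$. The trigonometric polynomial $u_N$ has degree at most $2N^{d-r}$ in $\theta_r$ and degree one in the other phases. Its bandwidth is therefore at most $2N^{n-1-r}$.

\begin{lemma}[Locking error]
\label{lem:quad}
If $g:\R^n\to\R$ is $\chi$-Lipschitz and $|g(0)|\le\chi$, then
\[
\bigl\|\langle g(u_N)m_N\rangle-\overline{\nabla g}\bigr\|\le C_n\chi N^{-\alpha}
\]
with $\alpha=1$. If $g$ is convex, the bound holds with $\alpha=2$.
\end{lemma}

\begin{proof}
Let $F$ be a component of $g(\bar u)\bar m$. As a function of any one phase, $F$ is $(C_n\chi)$-Lipschitz, uniformly in the other phases. Its mean over any $N$ equally spaced values of that phase differs from its exact mean by at most $C_n\chi/N$.

Now let $g$ be convex. It is a supremum of affine functions with slopes of norm at most $\chi$, and $\|\partial^2\bar u/\partial\theta_j^2\|\le1$. So the second distributional derivative of $g(\bar u)$ in $\theta_j$ is a measure bounded below by $-\chi$. This measure has total mass zero by periodicity, and hence total variation at most $4\pi\chi$. Each component of $\bar m$ has a derivative of uniformly bounded variation in $\theta_j$. Thus $\partial F/\partial\theta_j$ has variation at most $C_n\chi$, and the $l$th Fourier coefficient of $F$ in $\theta_j$ is at most $C_n\chi/l^2$. Only nonzero multiples of $N$ contribute to the error of an $N$-point mean. That error is therefore at most $C_n\chi/N^2$.

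For $r\le j\le d$, let $M_j$ be the mean of $F$ with $\theta_1,\dots,\theta_j$ free and $\theta_{j+i}=N^i\theta_j$. For $j<d$, substitute $\varphi=N\theta_j$. Then $M_j$ is the mean over $(\theta_1,\dots,\theta_{j-1},\varphi)$ of
\[
\frac1N\sum_{l=1}^NF\Bigl(\theta_1,\dots,\theta_{j-1},\frac{\varphi+2\pi l}N,\varphi,N\varphi,\dots\Bigr).
\]
Replacing this sum by the exact mean in the $j$th argument gives $M_{j+1}$. Hence $|M_j-M_{j+1}|\le C_n\chi N^{-\alpha}$. Sum over $j$ and evaluate $M_d$ by \eqref{eq:div}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Result}

\begin{theorem}[Main Result]
\label{thm:main}
Let $n\ge2$, $\alpha\in\{1,2\}$, and $\chi\ge1$.
\begin{enumerate}
\item Suppose that a design has $1\le r\le n-2$ frequencies, gain $G$, and bandwidth
\begin{equation}
B\le\frac{1}{(5r)^r(90G)^{n+1}}\Bigl(\frac{\chi}{112G^2}\Bigr)^{(n-1-r)/\alpha}.
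\label{eq:lower}
\end{equation}
Then there are a $J\in\J_\alpha(\chi)$ with $x^*=0$, a unit vector $e$, and a compact set $K$ with nonempty interior such that $e+aK$ is forward invariant under \eqref{eq:avg} for all sufficiently small $a>0$.

\item For each $1\le r\le n-1$, there is a linear design with $r$ frequencies, gain $G_n$ depending only on $n$, and bandwidth at most $C_n\chi^{(n-1-r)/\alpha}$, for which
\begin{equation}
\|z(s)-x^*\|\le\max\Bigl\{\|z(0)-x^*\|-\frac s2,\ 8a\chi\Bigr\}
\label{eq:upper}
\end{equation}
for all $J\in\J_\alpha(\chi)$, $a>0$, and $s\ge0$. For $r=n-1$, the design does not depend on $\chi$.

\item For linear designs, both conclusions pass to the ES law \eqref{eq:es}, once $J$ and $a$ are fixed and $k/\omega$ is sufficiently small. In part 1, solutions starting in $e+aK$ satisfy $\|\hat x(t)-x^*\|>1/2$ forever. In part 2, solutions starting in a prescribed compact set eventually satisfy $\|\hat x(t)-x^*\|<10a\chi$.
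\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Put $\eta=1/(18G)$ and $\rho=(112G^2/\chi)^{1/\alpha}$. Since $B\ge1$, inequality \eqref{eq:lower} implies $\rho<1$ and \eqref{eq:sparse}. Take $e$, $h$, and $K$ from Lemma~\ref{lem:trap}, and complete $h$ to $J\in\J_\alpha(\chi)$ by Lemma~\ref{lem:extend}. Write $z=e+a\xi$. For all small $a$ and all $\xi$ in a neighborhood of $K$, homogeneity gives $J(z+au)/a=h(\xi+u)$. Thus \eqref{eq:avg} reads
\[
a\frac{\dd\xi}{\dd s}=-\Phi\bigl(h(\xi+u)\bigr),
\]
and its flow maps $e+aK$ into its interior at all positive times.

\emph{Part 2.} Apply Lemma~\ref{lem:quad} to constant and linear functions. This gives $\langle m_N\rangle=O(N^{-2})$ and
\[
A_N:=\bigl\langle(m_N-\langle m_N\rangle)u_N^\top\bigr\rangle=I+O(N^{-2}).
\]
For $N\ge C_n$, set $u=u_N$ and
\begin{equation}
m=A_N^{-1}\bigl(m_N-\langle m_N\rangle\bigr).
\label{eq:calibrate}
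\end{equation}
This is a linear design, and $\|m-m_N\|\le C_nN^{-2}$. Its gain is bounded in terms of $n$, and Lemma~\ref{lem:quad} holds with $m$ in place of $m_N$.

Choose $N=\lceil C_n\chi^{1/\alpha}\rceil$ so that the error in that lemma is at most $1/4$. Taking $g(\xi)=[J(z+a\xi)-J(z)]/a$ shows that $-\dd z/\dd s$ is within $1/4$ of the mean of $\nabla J$ over the ball of radius $a$ about $z$. For $r=n-1$ no phases are locked, and the error is zero.

Suppose $\|z-x^*\|\ge8a\chi$, and let $v$ be the direction of $z-x^*$. For $\|x-z\|\le a$, the direction of $x-x^*$ differs from $v$ by at most $2a/\|z-x^*\|\le1/(4\chi)$. By \eqref{eq:outward}, $v^\top\nabla J(x)\ge3/4$. Hence $\|z-x^*\|$ decreases at rate at least $1/2$, which proves \eqref{eq:upper}.

\emph{Part 3.} Apply Proposition~\ref{prop:persist} to $e+aK$, and to the ball of radius $9a\chi$ about $x^*$.
\end{proof}

\begin{corollary}
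\label{cor:sharp}
Let $n\ge2$ and $\alpha\in\{1,2\}$. The least number of frequencies of a design that minimizes every objective in $\bigcup_\chi\J_\alpha(\chi)$ is exactly $n-1$. For $1\le r\le n-2$ and fixed $G\ge G_n$, the infimal bandwidth of designs with $r$ frequencies and gain $G$ that minimize every objective in $\J_\alpha(\chi)$ is
\[
\Theta\bigl(\chi^{(n-1-r)/\alpha}\bigr),
\]
with constants depending only on $n$ and $G$.
\end{corollary}

\begin{proof}
A design satisfying \eqref{eq:lower} does not minimize the objective of part 1. Any fixed design with $r\le n-2$ satisfies \eqref{eq:lower} for large $\chi$. Part 2 gives the matching upper bounds.
\end{proof}

\begin{remark}
The error in part 1 differs from the smoothing bias discussed in \cite{williams}. It tends to $1$ as $a\to0$, and slower adaptation does not remove it. Since linear designs attain the lower bounds, nonlinear estimation of bounded gain saves at most a constant factor in bandwidth.
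\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Alternative Demodulators and Controllers}

\subsection{Demodulators of Unlimited Gain}

The mask fails on a small set of phases, and an estimator of very high gain could concentrate on that set. Moreover, when $2r\ge n-1$, the set $U=u(\T^r)$ can have chords in every direction, so that no direction can be masked exactly. We show that the threshold $n-1$ nevertheless persists.

For $x\in U$, let $\Sigma(x)$ be the set of limits of $(x_l-x_l')/\|x_l-x_l'\|$, where $x_l\ne x_l'$ tend to $x$ in $U$.

\begin{assumption}[Regular perturbation]
\label{ass:regular}
The map $u$ is real analytic, and $\Sigma(x)$ has empty interior in the unit sphere for every $x\in U$.
\end{assumption}

For analytic $u$, the second condition holds if $u$ is an embedding, or if $U$ lies on a sphere. It is automatic when $2r\le n-1$ (Appendix~\ref{app:chains}). In particular, it holds for every periodic sum of finitely many sinusoids when $n\ge3$.

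In place of one masked direction, we find a single waveform that is consistent with $n+1$ conflicting uphill directions.

\begin{proposition}[An ambiguous waveform]
\label{prop:ambiguous}
Let $r\le n-2$, and let Assumption~\ref{ass:regular} hold. There are unit vectors $v_0,\dots,v_n$ whose convex hull contains $0$ in its interior, and Lipschitz functions $g_0,\dots,g_n$ on $\R^n$, such that
\[
g_0=\dots=g_n\ \text{ on }U,\qquad \partial_{v_i}g_i\ge1\ \text{ on }\R^n .
\]
\end{proposition}

The proof occupies Appendices~\ref{app:chains} and~\ref{app:ambiguous}.

\begin{theorem}[Unlimited Gain]
\label{thm:exact}
Let $r\le n-2$, and let Assumption~\ref{ass:regular} hold. There is a $\chi$, depending only on $u$, with the following property. For every $a\in(0,1/(4\chi^2)]$ and every $\Phi:C(\T^r)\to\R^n$ that is locally Lipschitz in the supremum norm, some $J\in\J_1(\chi)$ violates this requirement on \eqref{eq:avg}:
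\begin{itemize}
\item[(C)] there is a $T$ such that all solutions with $\|z(0)-x^*\|=1$ exist for $s\ge0$ and satisfy $\|z(s)-x^*\|\le1/2$ for $s\ge T$.
\end{itemize}
\end{theorem}

Here $\Phi$ need not satisfy \eqref{eq:equiv} or \eqref{eq:gain}, and it may be chosen with knowledge of $a$ and $\chi$.

\begin{proof}
Take $v_i$ and $g_i$ from Proposition~\ref{prop:ambiguous}. Let $L\ge1$ be a common Lipschitz constant, and let $y=g_i(u)$ be the common waveform. Choose $\mu\in(0,1]$ such that $\max_iv_i^\top z\ge\mu$ for all unit $z$. Put $M=4/\mu$ and $\chi=ML$. Suppose that (C) holds throughout $\J_1(\chi)$.

We begin with a standard degree argument \cite{krasnoselskii}. Let $F$ be the vector field \eqref{eq:avg} for the objective $M\|x\|$, and let $\phi_s$ be its flow. By (C), no equilibrium or periodic orbit meets the unit sphere. The maps $z\mapsto(\phi_s(z)-z)/s$ therefore deform $F$ into $\phi_T(z)-z$, up to a positive factor, without zeros on the sphere. The latter map deforms into $-z$ in the same way. So $F$ has nonzero degree on the sphere.

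For $\|z\|=1$ and $t\in[0,1]$, consider
\begin{equation}
-\Phi\Bigl((1-t)\frac Ma\|z+au\|+tMy\Bigr).
\label{eq:homotopy}
\end{equation}
It equals $F(z)$ at $t=0$ and is constant in $z$ at $t=1$. It must therefore vanish at some $(z,t)$. Choose $i$ with $v_i^\top z\ge\mu$, and put
\[
h(x)=(1-t)M\|z+x\|+tMa\,g_i(x/a).
\]
This function is $\chi$-Lipschitz. For $\|x\|<1/(2\chi)\le\mu/8$, the direction of $z+x$ is within $\mu/4$ of $z$, so $\partial_{v_i}h\ge2$.

Complete $h$ to $J\in\J_1(\chi)$ by Lemma~\ref{lem:extend}. The waveform $J(v_i+au)/a$ is the argument of $\Phi$ in \eqref{eq:homotopy}. Hence $v_i$ is an equilibrium at distance one from the minimizer, contradicting (C).
\end{proof}

\begin{remark}
Some restriction on gain or regularity is necessary. For $r=1$, the curve $u_N$ has length $O(N^{n-2})$. The shrunken curves $N^{-n}u_N$ have summable lengths, so they can be joined into one closed Lipschitz curve. For each $\chi$, an estimator that reads only a suitable one of these pieces minimizes all of $\J_1(\chi)$. The gains of these estimators are unbounded in $\chi$.
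\end{remark}

\subsection{Controllers With Internal Dynamics}

The mask also constrains the steady state of an arbitrary controller, which may contain filters, Hessian estimators, or Lie-bracket oscillations. We assume only that it accesses the objective through the scalar signal $J(x(t))$, where $x(t)$ is the probing point.

\begin{proposition}
\label{prop:any}
Suppose that, on an $L_0$-Lipschitz objective $J_0$, the closed loop has a solution with $x(t)=x_0+au(\omega\hat\omega t)$, where $u$ has $r\le n-2$ frequencies. Given $\eta\in(0,1]$, choose $\rho\in(0,1]$ satisfying \eqref{eq:sparse}, and put $\chi=6(L_0+2)/\rho$. If $a\le1/(4\chi^2)$, then the same solution occurs for some $J\in\J_1(\chi)$ with $\|x^*-x_0\|=1$, under a measurement disturbance of root mean square at most $\sqrt5\,(L_0+2)\eta a$.
\end{proposition}

\begin{proof}
With $e$ and $f$ from Lemma~\ref{lem:mask}, the function
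\[
h(x)=J_0(x_0+x)+(L_0+2)\bigl[e^\top x-af(Px/a)\bigr]
\]
is $\chi$-Lipschitz and satisfies $\partial_eh\ge2$. Lemma~\ref{lem:extend} and a translation give $J$ with minimizer $x_0-e$ and $J(x_0+x)=h(x)$ for $\|x\|\le a$. The disturbance $J_0(x(t))-J(x(t))$ restores the original measurements, and \eqref{eq:mask} bounds its size.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}

\subsection{Frequencies of Finite Precision}

Let $n\ge3$. Suppose that the frequencies are multiples $\kappa_1,\dots,\kappa_n$ of a common fundamental, stored as positive $\beta$-bit integers. After normalizing the amplitude, the sinusoidal design of \cite{williams} becomes
\begin{align*}
u_i(\theta)&=n^{-1/2}\sin(\kappa_i\theta),\\
m_i(\theta)&=\sqrt n\,2^n\sin(\kappa_i\theta)\prod_{j\ne i}\cos^2(\kappa_j\theta).
\end{align*}
Assume that $\ell^\top\kappa\ne0$ for all nonzero integer vectors $\ell$ with $|\ell_i|\le3$. Then $\langle m\rangle=0$ and $\langle mu^\top\rangle=I$. This is a linear design with $r=1$, $B\le2^\beta$, and gain $n2^n$.

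By Theorem~\ref{thm:main}, the design is trapped by an objective in $\J_\alpha(C_n2^{\alpha\beta/(n-2)})$, however these integers are selected. Minimizing all of $\J_\alpha(\chi)$ thus requires
\[
\beta\ge\frac{n-2}{\alpha}\log_2\chi-C_n .
\]
The same bound holds for the classical demodulator $m=2nu$. The frequencies $1,N,\dots,N^{n-2}$ in \eqref{eq:lock} attain it up to the additive constant. Rational frequencies do suffice on a fixed class of objectives, in line with the expectation in \cite{williams}, but the period must grow like $\chi^{(n-2)/\alpha}$ cycles of the fastest component.

\subsection{Two and Three Variables}

For $n=2$, the circle $u=(\cos\theta,\sin\theta)$ with $m=2u$ handles every condition number. For $n=3$, no periodic design does so, even for convex objectives. The locked perturbation is the spherical spiral
\[
u_N(\theta)=(\cos\theta,\ \sin\theta\cos N\theta,\ \sin\theta\sin N\theta),
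\]
with $m_N=\frac{3\pi}2|\sin\theta|\,u_N$, corrected by \eqref{eq:calibrate}. It handles convex objectives up to condition number of order $N^2$, and Lipschitz objectives up to order $N$. No periodic design of comparable gain and bandwidth improves either order. Replacing $N$ by an irrational number gives the two-frequency design $(\bar u,\bar m)$, which handles all condition numbers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

With a finite-gain estimator, extremum seeking on Lipschitz objectives of $n$ variables needs exactly $n-1$ independent frequencies. Each missing frequency multiplies the required bandwidth by the condition number, or by its square root under convexity. Spherical perturbations with linear demodulation attain these rates. For regular analytic perturbations, unlimited gain does not lower the threshold on the Lipschitz class. We have not determined the threshold for convex objectives under unlimited gain, nor the best dependence of the constants on $n$ and $G$.

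%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Proof of Lemma~\ref{lem:extend}}
\label{app:extend}

\begin{proof}
Adding a constant, assume $h(0)=0$. Put
\[
\sigma(x)=\Bigl[\frac1{2\chi}-\|x-v\|\Bigr]_+,\qquad J_\pm(x)=2\|x\|-2\pm\sigma(x),
\]
and
\[
J(x)=\max\bigl\{J_-(x),\min\{J_+(x),h(x-v)\}\bigr\}.
\]
The functions $J_\pm$ are $3$-Lipschitz, have radial derivative at least one, and coincide where $\sigma=0$. Where $\sigma>0$, the direction of $x$ is within $1/\chi$ of $v$, so $h(x-v)$ also has radial derivative at least one. Thus $J\in\J_1(\chi)$. If $\|x-v\|\le1/(4\chi^2)$, then
\[
\bigl|h(x-v)-(2\|x\|-2)\bigr|\le(\chi+2)\|x-v\|\le\sigma(x),
\]
so $J(x)=h(x-v)$.

In the convex case, take $J(x)=\max\{h(x-v),\|x\|-2\}$. Since $h(-v)\le-2$, we have $J(0)=-2$ and $J(x)-J(0)\ge\|x\|$. The first term is the larger one for $\|x-v\|\le1/(4\chi^2)$.
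\end{proof}

\subsection{Chords in Generic Directions}
\label{app:chains}

Here \emph{definable} means globally subanalytic. The set $U$ is definable and has dimension at most $r$. Sets described by first-order formulas in $U$ and the ordered field operations are also definable. We use the following standard facts \cite{dries,driesmiller}, with the convention that a set of negative dimension is empty.
\begin{itemize}
\item[(D1)] Definable maps do not increase dimension. If all fibers of a definable map have dimension at most $l$, its domain has dimension at most $l$ more than its image. For a definable map from $A$ to the unit sphere of $\R^n$, almost every fiber has dimension at most $\dim A-(n-1)$. If $A\ne\emptyset$, then $\dim(\bar A\setminus A)<\dim A$.
\item[(D2)] The finite members of a definable family have bounded cardinality.
\item[(D3)] If $A\subset\R^l$ is definable, $l\ge2$, and $\dim A<l$, then for almost every direction, \emph{every} line in that direction meets $A$ in a finite set.
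\end{itemize}
Fact (D3) is the good directions lemma. Indeed, if it failed, definable choice would give segments $x(v)+tv$ in $A$, with $x$ of class $C^1$ on an open set of directions. The Jacobian of this parametrization is a nonzero polynomial in $t$, so $A$ would have interior points.

The triples $(x,x',(x-x')/\|x-x'\|)$ with distinct $x,x'\in U$ form a set of dimension at most $2r$. Its frontier contains $\{(x,x)\}\times\Sigma(x)$. So $\dim\Sigma(x)\le2r-1$, which verifies Assumption~\ref{ass:regular} for analytic $u$ when $2r\le n-1$.

Given unit vectors $v_0,\dots,v_n$, a \emph{chain} of length $l$ is a sequence $x_0,\dots,x_l\in U$ in which each $x_j-x_{j-1}$ is a positive multiple of some $v_i$. For $I\subset\{0,\dots,n\}$, an \emph{$I$-flat} is a translate of $V_I=\operatorname{span}\{v_i:i\in I\}$. Put
\[
I(x)=\{i:v_i\in\Sigma(x)\},\qquad T_I=\{x\in U:I\subset I(x)\}.
\]
Call a definable set \emph{$I$-thin} if its dimension is at most $n-2-|I|$ and it meets every $I$-flat in a finite set.

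\begin{lemma}
\label{lem:generic}
Under the hypotheses of Proposition~\ref{prop:ambiguous}, almost every choice of $v_0,\dots,v_n$ has the following properties: each $T_I$ is $I$-thin, and chains have bounded length.
\end{lemma}

\begin{proof}
We impose countably many conditions. Each excludes a null set of values of some $v_j$, determined by the $v_i$ with $i\ne j$. By Fubini's theorem, almost every tuple satisfies them all. To begin, we require that any $n$ of the vectors be linearly independent and, by (D3), that lines parallel to any $v_j$ meet $U$ in finite sets.

Let $A$ be an $I$-thin set determined by $(v_i)_{i\in I}$, and let $j\notin I$. Apply (D3) to the image of $A$ in $\R^n/V_I$. For almost every $v_j$, it follows that
\begin{equation}
A\text{ meets every }(I\cup\{j\})\text{-flat in a finite set.}
\label{eq:flat}
\end{equation}

The set $T_\emptyset=U$ is $\emptyset$-thin. Suppose that $T_I$ is $I$-thin and $j\notin I$. By Assumption~\ref{ass:regular}, the pairs $(x,v)$ with $x\in T_I$ and $v\in\Sigma(x)$ form a set of dimension at most $\dim T_I+n-2$. Its fiber over $v_j$ is $T_{I\cup\{j\}}$. For almost every $v_j$, this fiber has dimension at most $\dim T_I-1$. Together with \eqref{eq:flat}, this proves the first assertion by induction.

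For a word $w$ in the letters $0,\dots,n$, let $A_w$ be the set of final points of chains whose successive directions spell $w$. We claim that $A_w$ is $I$-thin, where $I$ is the set of letters of $w$. This holds for the empty word. Now append a letter $j$. Each point of $A_w$ has finitely many successors in direction $v_j$, and they lie in its $(I\cup\{j\})$-flat. This proves the claim for $wj$ if $j\in I$.

If $j\notin I$, the same observation and \eqref{eq:flat} give finiteness on flats. The pairs of distinct points in $A_w\times U$ form a set of dimension at most $\dim A_w+n-2$. Map each pair to its direction. By (D1), $\dim A_{wj}\le\dim A_w-1$ for almost every $v_j$. This proves the claim. In particular, no chain uses more than $n-2$ different directions.

Finally, we bound the length of chains with directions in $I$, by induction on $|I|\le n-2$. Let $l$ exceed the bounds for all proper subsets of $I$. Any $l$ consecutive steps then use all of $I$. So the points $x_l,x_{l+1},\dots$ of such a chain lie in a fixed finite union of $I$-thin sets $A_w$. They lie in one $I$-flat, and they are distinct because $(v_i)_{i\in I}$ are independent. By (D2), their number is bounded.
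\end{proof}

\subsection{Proof of Proposition~\ref{prop:ambiguous}}
\label{app:ambiguous}

\begin{proof}
Choose $v_0,\dots,v_n$ as in Lemma~\ref{lem:generic}, close to the vertices of a regular simplex centered at $0$. For $L\ge2$, define
\[
\psi_i(x)=\max_{t\ge0}\bigl(t-L\|x-tv_i\|\bigr).
\]
The maximum is attained at some $t\le4\|x\|$. The function $\psi_i$ is $L$-Lipschitz, with $\psi_i(0)=0$ and $\psi_i(x+tv_i)\ge\psi_i(x)+t$ for $t\ge0$.

A \emph{polygon} is any sequence $x_0,\dots,x_l\in U$, together with labels $i_1,\dots,i_l\in\{0,\dots,n\}$. Its \emph{weight} is $\sum_j\psi_{i_j}(x_j-x_{j-1})$. We show that, for some $L$, every closed polygon has nonpositive weight.

\emph{Step 1: a limit path.} Suppose that a closed polygon of positive weight exists for every integer $L\ge2$. Then there are $t_j\in[0,8]$ such that the errors $d_j=x_j-x_{j-1}-t_jv_{i_j}$ satisfy
\[
\sum_j\|d_j\|<\frac1L\sum_jt_j .
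\]
Let $\gamma_L$ be the periodic path that leaves $x_{j-1}$ with velocity $v_{i_j}$, moves for time $t_j$, and then jumps by $d_j$ to $x_j$. By averaging, some time window of length $\sqrt L$ contains jumps of total size at most $1/\sqrt L$. Shift that window to $[0,\sqrt L]$.

Along a subsequence, $\gamma_L$ converges locally uniformly to a $1$-Lipschitz path $\gamma$ on $[0,\infty)$. Along a further subsequence, the sets of vertex times converge, in the Kuratowski sense, to a closed set $Z$. This set meets every closed interval of length $8$ in $(0,\infty)$, and $\gamma(Z)\subset U$.

Between two consecutive points of $Z$, the path $\gamma$ has a constant velocity $v_i$. A run of consecutive points of $Z$ therefore gives a chain. By Lemma~\ref{lem:generic}, such runs have bounded length. Since $Z$ is unbounded, it must have an accumulation point.

\emph{Step 2: accumulation is impossible.} Choose an accumulation point $t_*$ of $Z$ for which $I=I(\gamma(t_*))$ has least cardinality. Chords of $U$ near $\gamma(t_*)$ have directions bounded away from each $v_i$ with $i\notin I$. So there is a $\delta>0$ such that, for all $x,x'\in U$ within $\delta$ of $\gamma(t_*)$, we have $I(x)\subset I$ and
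\begin{equation}
\|x'-x-tv_i\|\ge\delta t\qquad(i\notin I,\ t\ge0).
\label{eq:transverse}
\end{equation}
Choose $t_-<t_+$ in $Z$, within $\delta/2$ of $t_*$, such that $Z\cap[t_-,t_+]$ is infinite.

Approximate $t_\pm$ by vertex times of $\gamma_L$. For large $L$, all vertices between these times are within $\delta$ of $\gamma(t_*)$. By \eqref{eq:transverse}, the steps between them with labels outside $I$ have total duration at most $1/(\delta\sqrt L)$. In the limit,
\[
\gamma(t)-\gamma(t')\in(t-t')\operatorname{conv}\{v_i:i\in I\}
\]
for $t_-\le t'<t\le t_+$. Since $T_I\ne\emptyset$, we have $|I|\le n-2$, so these vectors are independent. Thus $\gamma$ maps $[t_-,t_+]$ injectively into one $I$-flat.

By the minimality of $I$, every accumulation point of $Z$ in $[t_-,t_+]$ is mapped into $T_I$. Since $T_I$ is $I$-thin, there are finitely many of them. But an infinite compact subset of $\R$ with finitely many accumulation points contains arbitrarily long runs of consecutive points. This contradicts Step 1.

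\emph{Step 3: the common waveform.} Fix an $L$ for which all closed polygons have nonpositive weight. We use the potential construction familiar from cyclic monotonicity \cite[Theorem~24.8]{rockafellar}. Fix $x_0\in U$, and let $Y(x)$ be the supremum of the weights of polygons from $x_0$ to $x\in U$. Closing such a polygon by one step shows that $Y(x)\le2L$. Appending a step shows that
\[
Y(x')\ge Y(x)+\psi_i(x'-x)\qquad(x,x'\in U,\ 0\le i\le n).
\]
Define
\[
g_i(\xi)=\sup_{x\in U}\bigl[Y(x)+\psi_i(\xi-x)\bigr].
\]
Each $g_i$ is $L$-Lipschitz, equals $Y$ on $U$, and satisfies $g_i(\xi+tv_i)\ge g_i(\xi)+t$ for $t\ge0$.
\end{proof}

\end{document}
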